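\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.6cm,bottom=2.6cm,left=2cm,right=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Oh}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Hierarchical Network Approximation of Regularized\\ Wasserstein Distance to High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinkhorn divergence is the transport cost of an entropically regularized optimal plan. For separable, asymptotically smooth costs on a product grid with $n$ points, Motamed proposed a hierarchical method with complexity $\Oh(n\log^3 n\,\varepsilon^{-2})$. We present a method whose complexity is polylogarithmic in both $1/\varepsilon$ and the regularization parameter $\lambda$. On two-dimensional grids it computes Sinkhorn divergence and Wasserstein distance for every $L^p$ cost, $1\le p<\infty$, in $n\,\mathrm{polylog}$ expected operations. In every dimension, and for the whole class of separable asymptotically smooth costs, it needs $n^{1+o(1)}\,\mathrm{polylog}$ operations. The latter bound uses no convexity or nondegeneracy of the cost. The method approximates the logarithm of the current plan by path lengths in a sparse hierarchical network, scales the network by minimum-cost flows, and removes the approximation error by a linearly convergent correction. We also show that removing the factor $n^{o(1)}$ on the whole class, even in one dimension, would give a near-linear algorithm for bipartite perfect matching.
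\end{abstract}

{\bf keywords} optimal transport, Sinkhorn divergence, hierarchical matrices, minimum-cost flow

\section{Introduction}

Wasserstein distance compares two probability measures through the cheapest way of moving one onto the other. Sinkhorn divergence \cite{Cuturi} is the cost of the plan that becomes optimal once an entropy term of weight $1/\lambda$ is included. This plan is a diagonal scaling of the kernel $\exp[-\lambda C]$, where $C$ is the cost matrix; see \cite{PC} for background and applications.

Motamed \cite{Motamed} considered $n$-point product grids in $\mathbb R^d$ and costs that are sums of one-dimensional terms with asymptotically smooth kernels. The main examples are the $L^p$ costs. Using Kronecker products and hierarchical matrices, he performs one Sinkhorn iteration in $\Oh(n\log^2n)$ operations, and arrives at the total $\Oh(n\log^3n\,\varepsilon^{-2})$ for accuracy $\varepsilon$.

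The factor $\varepsilon^{-2}$ dominates when we want to resolve the grid. On a uniform grid in the unit square, the quadratic cost of moving by one cell is about $1/n$, and at this accuracy the bound is cubic in $n$. There is a second difficulty. The analysis in \cite{Motamed} controls the absolute error of the kernel, while the scaling vectors may amplify this error by a factor exponential in $\lambda$. Methods that avoid both difficulties are polynomially superlinear. To our knowledge, the best bounds for this class of costs are $n^{1+1/d+o(1)}$ without regularization and $n^{2+o(1)}$ with it; see Section~\ref{sec:reg}.

In the present work we remove these polynomial factors. Let $L$ be the logarithm of $n(1+\lambda)/(\varepsilon h)$, where $h$ is the smallest grid spacing. Theorem~\ref{thm} gives the following bounds for arbitrary marginals and every $\lambda>0$:
\begin{itemize}
\item $n^{1+o(1)}L^{\Oh(1)}$ for all separable asymptotically smooth costs, in any dimension, which may grow with $n$;
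\item $nL^{\Oh(1)}$ in dimension $d\le2$, for all $L^p$ costs and a wider class of Monge costs.
\end{itemize}
Both bounds extend to Wasserstein distance. The main idea is to let the hierarchical partition follow the current scaling vectors. Each one-dimensional factor can then be replaced by a network of near-linear size, whatever the value of $\lambda$. For $L^p$ costs this network has polylogarithmic width. In two dimensions the networks of all grid lines therefore fit together into an almost planar graph, on which flow problems can be solved in near-linear time.

Section~\ref{sec:OT} fixes notation and reviews earlier work. Section~\ref{sec:alg} states the main result, develops the method and analyzes it. Section~\ref{sec:hard} gives a hard example, and Section~\ref{sec:con} concludes. Auxiliary lemmas are proved in the appendix.

\section{Dissimilarity measures from optimal transport}\label{sec:OT}

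\subsection{Kantorovich's problem and Wasserstein distance}

Let $\mathbf f,\mathbf g\in\mathbb R^n_+$ be probability vectors on points $\mathbf x_1,\dots,\mathbf x_n$ and $\mathbf y_1,\dots,\mathbf y_n$, and let $C_{ij}=c(\mathbf x_i,\mathbf y_j)\ge0$. Write $U(\mathbf f,\mathbf g)$ for the set of nonnegative matrices with row sums $\mathbf f$ and column sums $\mathbf g$. The optimal transport cost is
$$T_C=\min_{P\in U(\mathbf f,\mathbf g)}\langle P,C\rangle .$$
When $c$ is the $p$-th power of a metric, the Wasserstein distance is $W_p=T_C^{1/p}$. All matrix norms below are entrywise.

\subsection{Entropic regularization and Sinkhorn divergence}\label{sec:reg}

For $\lambda>0$, let $P_\lambda$ be the minimizer over $U(\mathbf f,\mathbf g)$ of
$$\mathcal J(P)=\lambda\langle P,C\rangle+\sum_{i,j}P_{ij}\log P_{ij}.$$
As in \cite{Motamed}, the Sinkhorn divergence is $S_{p,\lambda}=\langle P_\lambda,C\rangle^{1/p}$. The entropy of a plan lies in $[0,2\log n]$, so
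\begin{equation}\label{bias}
0\le\langle P_\lambda,C\rangle-T_C\le 2\lambda^{-1}\log n .
\end{equation}

\head{The scaling problem.}
For $z=(a,b)\in\mathbb R^n\times\mathbb R^n$ we write $z_{ij}=a_i-b_j$. For a matrix $P$ we put $\cM(P)=(P\one,-P^\top\one)$, so that $\langle\cM(P),z\rangle=\sum P_{ij}z_{ij}$. A \emph{target} is a vector $r=(\mathbf f',-\mathbf g')$, where $\mathbf f'$ and $\mathbf g'$ are positive and have the same sum, called the mass of $r$. Given a target $r$ and a real matrix $G$, the scaling problem $(G,r)$ is to minimize
\begin{equation}\label{Phi}
\Phi(z)=\|P(z)\|_1-\langle r,z\rangle,\qquad P(z)_{ij}=\exp(z_{ij}-G_{ij}).
\end{equation}
The function $\Phi$ is convex, with gradient $\cM(P(z))-r$. It does not change when a constant is added to all entries of $z$, and we always normalize $b_1=0$. If $G=\lambda C$ and $r=(\mathbf f,-\mathbf g)$, the minimizer $z^*$ satisfies $P(z^*)=P_\lambda$.

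\head{Known complexity bounds.}
The iteration count used in \cite{Motamed} comes from \cite{DGK}, and the use of separability in Sinkhorn's algorithm from \cite{Solomon}. Nystr\"om approximation \cite{ABRN} handles the quadratic cost on arbitrary points, with a rank that grows polynomially in $\lambda$ for fixed $d$. For $p=1$, a single Sinkhorn iteration on a product grid takes linear time \cite{FINOM}. Box-constrained Newton methods \cite{ALOW,CMTV} converge linearly, but their iteration bounds grow with the range of the logarithmic scalings, and hence with $\lambda$. Chen et al.\ \cite{CKL} scale a matrix to high accuracy in time almost linear in its number of nonzero entries, which here is $n^2$.

Without regularization, Auricchio et al.\ \cite{ABGV} reduce separable transport on a cubic grid to a flow problem with $dn^{1+1/d}$ arcs. Jacobs and Phillips \cite{JP} combine this with a fast flow algorithm and compute $W_2$ exactly in time $n^{1+1/d+o(1)}$. For planar point sets with equal masses, Lahn and Raghvendra \cite{LR} approximate $W_2$ to relative error $\varepsilon$ in time $n^{5/4}\mathrm{poly}(\log n,1/\varepsilon)$. Two unregularized special cases of our bounds are already known. These are Monge costs on the line, and the $L^1$ cost, which is a flow problem on the grid itself \cite{LO}.

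\head{Flow algorithms.}
We use three results about graphs with $m$ arcs and integer demands, capacities and costs bounded by $N$.
\begin{itemize}
\item[F1.] A minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log^2N$ \cite{Brand}.
\item[F2.] Suppose that every subgraph with $k$ edges has a set of $\Oh(\sqrt k)$ vertices, computable in time $k\log^{\Oh(1)}k$, whose removal leaves two nonadjacent parts with at most $2k/3$ edges each. Then a minimum-cost flow can be computed in expected time $m\log^{\Oh(1)}(mN)$ \cite[Corollary 2]{Dong}.
\item[F3.] If there is no negative cycle, single-source distances can be computed in expected time $m\log^{\Oh(1)}(mN)$ \cite{BNW}.
\end{itemize}
Distances can also be found deterministically from F1, by sending one unit from the source to each vertex and following the arcs that carry flow.

\section{A high-accuracy algorithm for computing Sinkhorn divergence}\label{sec:alg}

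\subsection{Main assumptions and result}

For a function $c(x,y)$ and intervals $I=[x,x']$, $J=[y,y']$, put
$$\mu(I,J)=c(x,y')+c(x',y)-c(x,y)-c(x',y').$$
This quantity is additive in each interval. For smooth $c$ it equals $-\int_I\int_J\partial_x\partial_yc$.

\begin{definition}
Let $\Gamma\ge1$ and $0<\gamma\le1$. A cost $c$ is ``$(\Gamma,\gamma)$-regular'' on a rectangle if, for every nondegenerate $I\times J$ in it and all subintervals $I'\subset I$, $J'\subset J$,
$$\mu(I,J)\ge0,\qquad \mu(I',J)\le\Gamma\Bigl(\frac{|I'|}{|I|}\Bigr)^{\gamma}\mu(I,J),\qquad \mu(I,J')\le\Gamma\Bigl(\frac{|J'|}{|J|}\Bigr)^{\gamma}\mu(I,J).$$
\end{definition}

The first inequality is the Monge condition. We consider three assumptions.
\begin{itemize}
\item[A1.] The points form product grids $X_1\times\dots\times X_d$ and $Y_1\times\dots\times Y_d$, where $X_k,Y_k\subset[0,1]$ have $n_k\ge2$ elements each and $n=\prod_k n_k$. The cost is $c(\mathbf x,\mathbf y)=\sum_kc_k(x^{(k)},y^{(k)})$, with $c_k:[0,1]^2\to[0,1]$.
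\item[A2.] For a fixed constant $A\ge1$, the kernels $\kappa_k=\exp(-c_k)$ satisfy
$$|\partial_x^m\kappa_k|,\ |\partial_y^m\kappa_k|\le A^{m+1}\,m!\,|x-y|^{-m-A},\qquad x\ne y,\quad m\ge1 .$$
\item[A3.] Each $c_k$ is either $|x-y|$ or $(\Gamma,\gamma)$-regular on $[0,1]^2$ with fixed $\Gamma,\gamma$.
\end{itemize}
Assumptions A1--A2 are those of \cite{Motamed}, after normalizing the domain and the cost and merging the constants. The factors $c_k$ there are symmetric, so the bound in $y$ follows from the bound in $x$. We need neither symmetry nor a metric, and we require asymptotic smoothness at only one value of the regularization parameter. Assumption A3 is used only for the near-linear bound.

Let $h$ be the smallest distance between distinct points of any $X_k\cup Y_k$, and set
$$L=2+\log\frac{n(1+\lambda)}{\varepsilon h}.$$
Note that $d\le\log_2n=\Oh(L)$. We count real arithmetic operations, comparisons, and evaluations of the $c_k$ and of elementary functions. Only numbers of size $e^{\Oh(L)}$ are rounded to integers, which can be done by binary search. Implied constants may depend on $A$, and under A3 on $\Gamma$ and $\gamma$, but not on $d$.

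\begin{theorem}\label{thm}
Assume A1--A2. Let $\mathbf f,\mathbf g$ be any probability vectors, and let $\lambda>0$ and $0<\varepsilon<1$. Vectors $a,b\in\mathbb R^n$ and a number $\hat S$ with
$$\sum_{i,j}\bigl|e^{a_i-b_j-\lambda C_{ij}}-(P_\lambda)_{ij}\bigr|\le\varepsilon,\qquad \bigl|\hat S-\langle P_\lambda,C\rangle\bigr|\le\varepsilon$$
can be computed
\begin{itemize}
\item[(i)] deterministically in $n^{1+o(1)}L^{\Oh(1)}$ operations, for every $d$;
\item[(ii)] in $nL^{\Oh(1)}$ expected operations, if $d\le2$ and A3 holds.
\end{itemize}
\end{theorem}

For fixed $p$, replacing $\varepsilon$ by $\varepsilon^p$ gives $S_{p,\lambda}$ within $\varepsilon$ with the same complexity.

\head{$L^p$ cost functions.}
We check that $c_k=|x-y|^p$ satisfies A2 and A3 for every fixed $p\ge1$. The function $\exp(-t^p)$ is holomorphic and bounded by $\exp(2^p)$ in the disc with center $|x-y|$ and radius $|x-y|/2$. Cauchy's estimate gives A2.

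For A3, let $p>1$. Then $\mu(I,J)=p(p-1)\int_J\int_I|x-y|^{p-2}\,dx\,dy$. Fix $y$ and put $\rho=\max_{x\in I}|x-y|\ge|I|/2$. On a quarter of $I$ we have $\rho/2\le|x-y|\le\rho$, so the inner integral is at least a constant times $|I|\rho^{p-2}$. If $p\ge2$ or $\rho\ge2|I|$, the integral over $I'$ is $\Oh(|I'|\rho^{p-2})$. Otherwise it is $\Oh(|I'|^{p-1})$, and $\rho$ is comparable to $|I|$. Integrating in $y$ and using symmetry, we obtain regularity with $\gamma=\min(1,p-1)$.

Assumption A3 also holds, with $\gamma=1$, for every fixed $C^2$ cost with $\partial_x\partial_yc_k<0$ on $[0,1]^2$.

\begin{corollary}\label{cor}
The bounds of Theorem~\ref{thm}, with $\lambda$ omitted from $L$, hold for computing $T_C$ within $\varepsilon$. In particular, consider the $L^p$ cost with a fixed integer $p\ge1$ and $d=2$. If all coordinates and masses are multiples of $1/N$, then $W_p^p$ can be computed exactly in $n\log^{\Oh(1)}(nN)$ expected operations.
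\end{corollary}
\begin{proof}
Take $\lambda=4\varepsilon^{-1}\log n$ and accuracy $\varepsilon/2$, and use \eqref{bias}. In the second statement, $T_C$ is a multiple of $N^{-p-1}$ by integrality of the transport polytope, so we can round the result.
\end{proof}

\subsection{Hierarchical approximation of the scaled kernel}

For a dual vector $z$ we call $s_{ij}=\lambda C_{ij}-z_{ij}$ the \emph{slack}. The current plan is $\exp[-s]$. Our iteration will keep $s\ge0$, and we use this sign condition to approximate $s$ in the relative sense. Adapting a kernel approximation to the current dual vector is also the idea behind Schmitzer's truncation scheme \cite{Schmitzer}.

\subsubsection{Step 1: flat partitions of 1D problems}

\begin{definition}
Consider a partition of the entries of a nonnegative matrix $s$ into blocks $R\times S$, where $R$ and $S$ are arbitrary sets of rows and columns. Its size is $\sum(\#R+\#S)$. It is ``$\delta$-flat'' if $1+s_{i'j'}\le(1+\delta)(1+s_{ij})$ for any two entries in the same block.

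The partition is ``narrow'' if the rows and the columns can be merged into one list, each in increasing order, so that every position lies in the span of only $L^{\Oh(1)}$ blocks. The span of a block is the shortest segment of the list that contains its rows and columns.
\end{definition}

\begin{proposition}\label{flat}
Take $m$ nodes in total, $x_1<x_2<\dots$ from $X_k$ and $y_1<y_2<\dots$ from $Y_k$. Let $c$ be $|x-y|$, or let it be $(\Gamma,\gamma)$-regular on the bounding rectangle of the nodes, with $\Gamma=L^{\Oh(1)}$ and fixed $\gamma$. Suppose that
$$0\le s_{ij}=\lambda c(x_i,y_j)-a_i+b_j\le e^{\Oh(L)}.$$
For $L^{-\Oh(1)}\le\delta\le1$, a narrow $\delta$-flat partition of size $mL^{\Oh(1)}$ can be constructed in $mL^{\Oh(1)}$ operations.
\end{proposition}
\begin{proof}
Let $c$ be regular. We follow the classical recursion for the row minima of a Monge matrix; see \cite{SMAWK}. A node of the recursion consists of consecutive rows $R$ and consecutive columns $S$. It is a leaf if $S$ is empty or $\#R=1$. Otherwise, let $i_0$ be the lower median of $R$, and let $j_0$ minimize $s_{i_0j}$ over $j\in S$. Split $R$ into $R^-=\{i\le i_0\}$ and the rest $R^+$. Split $S$ into $S^-=\{j\le j_0\}$ and the rest $S^+$. The children are $(R^-,S^-)$ and $(R^+,S^+)$.

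It remains to partition $R^-\times S^+$ and $R^+\times S^-$. Let $I_i$ be the interval between $x_i$ and $x_{i_0}$, and $J_j$ the interval between $y_j$ and $y_{j_0}$. On either of these two submatrices,
\begin{equation}\label{three}
1+s_{ij}=(1+s_{ij_0})+t_j+\lambda\mu(I_i,J_j),\qquad t_j=s_{i_0j}-s_{i_0j_0}.
\end{equation}
All three terms are nonnegative, so we can approximate them separately.

Define $\rho$ by $\Gamma\rho^\gamma=\delta/16$. For $t>0$ put $[t]=\lfloor\rho^{-1}\log t\rfloor$, and let $[0]$ be a separate symbol. Label row $i$ by $([1+s_{ij_0}],[|I_i|])$ and column $j$ by $([1+t_j],[|J_j|])$. Nonzero lengths lie in $[h,1]$, so there are $\Oh(L^2/\rho^2)=L^{\Oh(1)}$ labels. In each of the two submatrices, form one block for each pair of a row label and a column label.

Within a block the intervals $I_i$ are nested, and two of them differ by an interval of relative length at most $\rho$. The same holds for the $J_j$. By regularity, the last term of \eqref{three} varies by a factor of at most $(1-\delta/16)^{-2}\le1+\delta/4$. The first term varies by a factor of at most $e^\rho\le1+\delta/8$, and $t_{j'}\le e^\rho t_j+e^\rho-1$. Hence
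$$1+s_{i'j'}\le(1+\delta/4)(1+s_{ij})+\delta/8\le(1+\delta)(1+s_{ij}).$$
At a leaf with one row $i$, we group the columns by $[1+s_{ij}]$.

The recursion has depth $\Oh(\log m)$, each index belongs to at most one node per level, and each node creates $L^{\Oh(1)}$ blocks. This bounds the size and the work. List the leaves from left to right, writing for each its rows and then its columns. Every node occupies a segment of this list, and this segment contains the spans of its blocks. So the partition is narrow.

For $c=|x-y|$, merge rows and columns in the order of their positions on the line, and bisect this list recursively. At each node, consider the rows in one half and the columns in the other. On this submatrix $x-y$ has constant sign, so $\mu=0$. Thus \eqref{three} holds there without its last term, for any row $i_0$ of the submatrix and a column $j_0$ minimizing $s_{i_0j}$ within it. The rest of the argument is unchanged.
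\end{proof}

\subsubsection{Step 2: assembly into a network}

\begin{definition}
A ``network'' of depth $D$ is a layered directed graph with $n$ sources, $n$ sinks and real arc lengths $\sigma_e$, in which each source $i$ is joined to each sink $j$ by exactly one path. Each such path has $D$ arcs, and every vertex lies on one of them. The network represents the matrix of the lengths of these paths.
\end{definition}

\begin{proposition}\label{oracle}
Assume A1--A2. Let $\|z\|_\infty\le e^{\Oh(L)}$, and suppose that the slack $s$ is nonnegative. Let $L^{-\Oh(1)}\le\delta\le1$ and $e^{-\Oh(L)}\le\eta\le1$. In $nL^{\Oh(1)}$ operations we can compute
\begin{itemize}
\item[(a)] a network of depth $2d$ with $nL^{\Oh(1)}$ arcs that represents a matrix $\tilde s$ with
\begin{equation}\label{sketch}
s_{ij}-2\delta(1+s_{ij})\le\tilde s_{ij}\le s_{ij};
\end{equation}
\item[(b)] the vector $\cM(\hat P)$ for a matrix $\hat P$ with $|\hat P_{ij}-e^{-s_{ij}}|\le\eta$.
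\end{itemize}
\end{proposition}
\begin{proof}
For (a), it suffices to achieve $|\tilde s-s|\le\delta(1+s)$. Indeed, we can then replace $\tilde s$ by $(\tilde s-\delta)/(1+\delta)$, by shifting the lengths of the arcs at the sources and rescaling all lengths.

By Lemma~\ref{poly}, we can raise each $c_k$ by at most $\min(\delta,\eta)/(4d(1+\lambda))$ so that it becomes piecewise polynomial. On each piece the degree is $L^{\Oh(1)}$, and the cost is $(L^{\Oh(1)},1)$-regular, possibly after reversing the $y$-axis. The pieces have total size $n_kL^{\Oh(1)}$. This change keeps $s\ge0$ and increases $s$ by at most $\min(\delta,\eta)/4$. After halving $\delta$ and $\eta$, we may therefore work with the modified cost.

As in \cite{ABGV,Solomon}, we change one coordinate at a time. Put
$$Z_k=Y_1\times\dots\times Y_k\times X_{k+1}\times\dots\times X_d,\qquad k=0,\dots,d.$$
Call $u\in Z_{k-1}$ and $v\in Z_k$ aligned if they agree outside coordinate $k$. Set $\varphi_0=a$ and $\varphi_d=b$. For $0<k<d$, define
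$$\varphi_k(v)=\max_{u\text{ aligned with }v}\bigl(\varphi_{k-1}(u)-\lambda c_k(u^{(k)},v^{(k)})\bigr).$$
These maxima are found piece by piece with Monge searching \cite{SMAWK}, in $nL^{\Oh(1)}$ operations. For aligned $u,v$, let
$$s^k(u,v)=\lambda c_k(u^{(k)},v^{(k)})-\varphi_{k-1}(u)+\varphi_k(v).$$
For $k<d$ this is nonnegative by definition. For $k=d$, tracing the maxima back from $u$ shows that $s^d(u,j)=s_{ij}\ge0$ for some source $i$. Moreover, $s_{ij}=\sum_ks^k$ along the unique aligned sequence from $i$ to $j$. The matrix $s^k$ consists of $n/n_k$ one-dimensional problems, one for each grid line.

(a) Apply Proposition~\ref{flat} with tolerance $\delta/d$ to every piece of every line. For each block $R\times S$, introduce a new vertex, its \emph{hub}. Join each $u\in R$ to the hub by an arc whose length is one fixed entry of the block. Join the hub to each $v\in S$ by an arc of length zero. The blocks form a partition, so paths are unique, and
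$$|\tilde s_{ij}-s_{ij}|\le\sum_k\frac\delta d(1+s^k)\le\delta(1+s_{ij}).$$

(b) Use the same partitions, which are $1$-flat, and put $\eta'=\eta/(2d)$. If the chosen entry of a block exceeds $1+2\log(1/\eta')$, then $\exp(-s^k)\le\eta'$ on the block, and we replace it by zero. Otherwise $0\le s^k\le\Oh(L)$ on the block. We then replace $\exp(-s^k)$ by its Taylor polynomial of degree $\Oh(L)$, with error at most $\eta'$. The result is a polynomial of degree $L^{\Oh(1)}$ in the four variables $u^{(k)},\varphi_{k-1}(u),v^{(k)},\varphi_k(v)$. Expanding it in monomials gives a factorization of the block with rank $L^{\Oh(1)}$.

Let $\hat P$ be the product of the $d$ resulting layer matrices. Both $\hat P$ and $\hat P^\top$ can be applied in $nL^{\Oh(1)}$ operations. Each entry of $\hat P$ is a single product of $d$ factors, and the exact factors lie in $[0,1]$. Its error is thus at most $(1+\eta')^d-1\le\eta$.
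\end{proof}

\subsection{Scaling with the approximate kernel}

\subsubsection{Step 3: scaling a network by minimum-cost flows}

We now solve the scaling problem for a matrix represented by a network. The argument is an iterative refinement in the spirit of \cite{AKPS}. It uses the classical duality between convex functions of potential differences and flows; see \cite{AHO}.

By a \emph{flow step} on a network we mean the following task. Each arc is replaced by $\Oh(L)$ parallel or reversed arcs, with integer capacities and costs of size $e^{\Oh(L)}$. We compute a minimum-cost circulation. We then compute the distances in its residual graph from an added root, which is joined to all vertices at zero cost.

\begin{proposition}\label{inner}
Let $G$ be represented by a network of depth $D$ with $m\le e^{\Oh(L)}$ arcs, and let $-1\le G_{ij}\le e^{\Oh(L)}$. Let $r$ be a target of mass at most $1$ whose entries are at least $e^{-\Oh(L)}$ in absolute value. For $e^{-\Oh(L)}\le\eta\le1$, we can find $\xi$ with
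$$\|\cM(P(\xi))-r\|_1\le\eta$$
using $\Oh(DL)$ flow steps and $mDL^{\Oh(1)}$ further operations. Moreover $\|\xi\|_\infty\le e^{\Oh(L)}$, with a bound independent of $\eta$.
\end{proposition}
\begin{proof}
Start at $\xi=0$, where $\Phi(0)\le en^2$. We will maintain $\Phi(\xi)\le\Phi(0)+1$. Lemma~\ref{basic} then bounds $\xi$, the minimizer $z^*$, and the mass of $Y=P(\xi)$ by $e^{\Oh(L)}$. Put $E=\Phi(\xi)-\Phi(z^*)$.

Let $\pi$ be the positive rank-one matrix with $\cM(\pi)=r$. For an arc $e$, let $w_e$ and $\pi_e$ be the sums of $Y_{ij}$ and $\pi_{ij}$ over the paths through $e$. Forward and backward sweeps compute these numbers in $\Oh(m)$ operations. For a function $\varphi$ on the vertices and $e=(u,v)$, write $\varphi_e=\varphi(u)-\varphi(v)$. Let $\bar\varphi\in\mathbb R^{2n}$ be the restriction of $\varphi$ to sources and sinks. Define
$$\Theta(\varphi)=\sum_e\theta_e(\varphi_e),\qquad\theta_e(t)=w_e(\exp(t)-1)-\pi_et .$$
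The sum of $\varphi_e$ along the path from $i$ to $j$ is $\bar\varphi_{ij}$. Hence $\sum_e\pi_e\varphi_e=\langle r,\bar\varphi\rangle$, and Jensen's inequality on each path gives
\begin{equation}\label{upper}
\Phi(\xi+\bar\varphi/D)-\Phi(\xi)\le\Theta(\varphi)/D .
\end{equation}

\head{I. A comparison potential.}
Write $\xi=(a,b)$ and $z^*=(a^*,b^*)$, and let $\ell$ denote path length. Put
$$F(v)=\sum_i\exp(a_i-\ell(i,v)),\qquad B(v)=\sum_j\exp(-\ell(v,j)-b_j),$$
where the sums run over the sources and sinks connected to $v$. Then $w_e=F(u)\exp(-\sigma_e)B(v)$. Define $F^*$ like $F$, with $a^*$ in place of $a$. Set $\varphi^*=b^*-b$ at the sinks and $\varphi^*=\log(F^*/F)$ elsewhere. Then $\bar\varphi^*=z^*-\xi$ and $\|\varphi^*\|_\infty\le\|z^*-\xi\|_\infty$.

Summing over the arcs that enter an interior vertex $v$, we get
$$\sum w_e\exp(\varphi^*_e)=F^*(v)B(v)\exp(-\varphi^*(v))=F(v)B(v)=\sum w_e .$$
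Over all arcs that enter sinks, the two outer sums equal $\|P(z^*)\|_1$ and $\|Y\|_1$, respectively. Therefore
$$\Theta(\varphi^*)=-E,\qquad w_e\exp(\varphi^*_e)\le1+\|Y\|_1 .$$
Fix $H=e^{\Oh(L)}$ larger than the bounds on $2\|z^*-\xi\|_\infty$ and $3(1+\|Y\|_1)$. The interval
$$I_e=\{t:\ |t|\le H,\ w_e\exp(t)\le H\}$$
contains $\varphi^*_e$ and $[-1,1]$, and $\theta_e$ is $H$-Lipschitz on it.

\head{II. Piecewise linear approximation.}
Let $\tau=e^{-\Oh(L)}\le1$ be a small unit. Let $\hat\theta_e$ interpolate $\theta_e$ linearly at the $\Oh(L)$ points $0,\pm\tau,\pm2\tau,\pm4\tau,\dots$ that lie in $I_e$, and let it be $+\infty$ outside their convex hull. Then $\hat\theta_e\ge\theta_e$, and
$$\hat\theta_e(t/2)\le\theta_e(t)/2+2H\tau,\qquad t\in I_e .$$
For $|t|<2\tau$ this follows from the Lipschitz bound. Otherwise some interpolation point $t'$ lies between $t/2$ and $t$. Convexity and $\theta_e(0)=0$ then give $\hat\theta_e(t/2)\le\frac t{2t'}\theta_e(t')\le\theta_e(t)/2$.

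Round the slopes of $\hat\theta_e$ down to multiples of $\tau$, keeping the value at zero. This preserves convexity and changes values by at most $H\tau$. Let $\varphi$ minimize the sum of the rounded functions. Comparison with $\varphi^*/2$ yields
\begin{equation}\label{half}
\Theta(\varphi)\le-E/2+4mH\tau .
\end{equation}

\head{III. The flow step.}
Up to a constant, each rounded function is a sum of $\Oh(L)$ terms $q\,(\varphi(u)-\varphi(v)-t)_+$, where $u,v$ are the ends of $e$ in either order. Here $t$ and $q\ge0$ are multiples of $\tau$, except that two terms with $q=\infty$ and $t>0$ describe the domain. Associate with each term an arc $(u,v)$ of capacity $q$ and cost $t$. For every feasible circulation $x$,
$$\sum q\,(\varphi(u)-\varphi(v)-t)_+\ge\sum x\,(\varphi(u)-\varphi(v)-t)=-\mathrm{cost}(x).$$
If $x$ has minimum cost and $-\varphi$ is the distance from the root in its residual graph, equality holds term by term. So this $\varphi$ is a minimizer.

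We may replace the infinite capacities by a multiple of $\tau$ exceeding the sum of the finite ones. These arcs have positive cost, so every cycle of an optimal circulation uses one of the other arcs, and they are never saturated. After division by $\tau$ we have a flow step.

\head{IV. Convergence.}
Replace $\xi$ by $\xi+\bar\varphi/D$ and normalize. By \eqref{upper} and \eqref{half}, after $k$ steps
$$E_k\le\Bigl(1-\frac1{2D}\Bigr)^kE_0+8mH\tau .$$
Choose $\tau$ with $8mH\tau\le\eta^2/72$. This maintains $\Phi(\xi)\le\Phi(0)+1$, and $E_k\le\eta^2/36$ for some $k=\Oh(DL)$. Lemma~\ref{basic} then gives $\|\cM(P(\xi))-r\|_1\le6\sqrt{E_k}\le\eta$.
\end{proof}

\subsubsection{Step 4: correction of the network error}

The network approximates the slack only to relative accuracy $L^{-\Oh(1)}$. We reach high accuracy by shifting the target by the known error in the marginals. This is a Bregman gradient step in the sense of \cite{BBT,LFN}. The usual analysis does not apply directly, since small entries of the approximate kernel may be too large by an exponential factor. We get around this by comparing with the point halfway to the optimum.

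\begin{proposition}\label{outer}
Assume A1--A2, and let all entries of $\mathbf f,\mathbf g$ be at least $e^{-\Oh(L)}$. For $e^{-\Oh(L)}\le\varepsilon'\le1$, we can find $z$ with nonnegative slack $s$ such that $\|z\|_\infty\le e^{\Oh(L)}$ and $\|2\exp[-s]-P_\lambda\|_1\le\varepsilon'$. This takes $\Oh(L)$ applications of Propositions~\ref{oracle} and~\ref{inner}.
\end{proposition}
\begin{proof}
Let $\Phi$ belong to the scaling problem with $G=\lambda C$ and $r=(\mathbf f,-\mathbf g)/2$, so that $P(z^*)=P_\lambda/2$. Put $\psi(t)=e^t-1-t$ and
$$E(z)=\Phi(z)-\Phi(z^*),\qquad K(z)=\sum_{i,j}P(z)_{ij}\,\psi\bigl((z^*-z)_{ij}\bigr),\qquad V=2E+K .$$
Both $E$ and $K$ are nonnegative, and direct expansion gives
\begin{equation}\label{EK}
\langle\nabla\Phi(z),z-z^*\rangle=E(z)+K(z).
\end{equation}
Start with $a=-2\log n\,\one$ and $b=0$. By \eqref{EK} and Lemma~\ref{basic}, the initial value $V_0$ is at most $e^{\Oh(L)}$. We maintain
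\begin{equation}\label{inv}
\|P(z)\|_1\le1,\qquad V(z)\le V_0+1 .
\end{equation}
The first condition implies $s\ge0$. The second bounds $z$, by Lemma~\ref{basic}.

\head{I. One iteration.}
Let $T=\Oh(L)$, $T\ge1$, be chosen below. Put $\eta=e^{-T/4}$ and $\delta=1/(10(1+T))$. Apply Proposition~\ref{oracle}, and write $P=\exp[-s]$ and $\tilde P=\exp[-\tilde s]$. If $s_{ij}\le T$, then $\tilde P_{ij}\le e^{1/5}P_{ij}$ by \eqref{sketch}. If $s_{ij}>T$, then $\tilde s_{ij}\ge3s_{ij}/4$. In both cases
\begin{equation}\label{defect}
0\le\tilde P_{ij}-P_{ij}\le\tfrac14P_{ij}+\eta\sqrt{P_{ij}} .
\end{equation}
Define
$$\tilde r=r+\cM(\tilde P)-\cM(\hat P),$$
where $\cM(\tilde P)$ is computed by two sweeps through the network. Suppose that $3n^2\eta\le1/4$, and that $4n\eta$ is at most the smallest entry of $\mathbf f$ and $\mathbf g$. Then $\tilde r$ is a target with marginals at least $\mathbf f/4$ and $\mathbf g/4$, and with mass at most $3/4+2n^2\eta$.

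Apply Proposition~\ref{inner} to $(\tilde s,\tilde r)$ to obtain $\xi$, and set $z^+=z+\xi$. Since $P\le\tilde P$, we have $\|P(z^+)\|_1\le3/4+3n^2\eta\le1$.

There is a common bound $1\le M\le e^{\Oh(L)}$ for $\|z\|_\infty$, $\|z^*\|_\infty$ and $\|\xi\|_\infty$. It is independent of $T$, because it uses only \eqref{inv}, the inequalities $-1\le\tilde s\le s$, and the bounds on $\tilde r$ just given.

\head{II. Contraction.}
Consider the nonnegative convex function
$$\Lambda(\zeta)=\sum_{i,j}(\tilde P_{ij}-P_{ij})\,\psi(\zeta_{ij}).$$
We have
$$\nabla\Phi(z^+)+\nabla\Lambda(\xi)=\cM\bigl([\tilde P_{ij}e^{\xi_{ij}}]\bigr)-\tilde r+\cM(P-\hat P),$$
and this vector has $1$-norm at most $3n^2\eta$. Let $\zeta=(z^*-z)/2$. Then $\sqrt{P_{ij}}\,e^{\zeta_{ij}}=\sqrt{P(z^*)_{ij}}\le1$ and $|\zeta_{ij}|\le2M$. From \eqref{defect}, together with $\psi(t/2)\le\psi(t)/2$ and $\psi(t)\le e^t+|t|$, we get
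$$\Lambda(\zeta)\le K(z)/8+3n^2M\eta .$$
Since $\Lambda$ is convex and $\|\xi-\zeta\|_\infty\le2M$, it follows that
$$\langle\nabla\Phi(z^+),\xi-\zeta\rangle\le\Lambda(\zeta)-\Lambda(\xi)+6n^2M\eta\le K(z)/8+9n^2M\eta .$$
On the other hand, $2(\xi-\zeta)=(z^+-z^*)+(z^+-z)$. By \eqref{EK} and the convexity of $\Phi$,
$$2\langle\nabla\Phi(z^+),\xi-\zeta\rangle\ge E(z^+)+K(z^+)+E(z^+)-E(z).$$
Combining the two estimates,
$$V(z^+)\le E(z)+K(z)/4+18n^2M\eta\le V(z)/2+18n^2M\eta .$$

Choose $T=\Oh(L)$ so that the earlier conditions on $\eta$ hold and $36n^2M\eta\le\varepsilon'^2/36$. Then \eqref{inv} is maintained. After $\Oh(L)$ iterations we have $E\le\varepsilon'^2/36$, and Lemma~\ref{basic} gives the claim.
\end{proof}

\subsection{Computational cost}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{perturb}, we can make all masses at least $e^{-\Oh(L)}$ while changing $P_\lambda$ by at most $\varepsilon/(4d)$ in $1$-norm. Proposition~\ref{outer} with $\varepsilon'=\varepsilon/(4d)$ then gives $P=P(z)$ with $\|2P-P_\lambda\|_1\le\varepsilon/(2d)$. We return $z$ with $\log2$ added to $a$.

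To obtain $\hat S$, note that $0\le C_{ij}\le d$ and $\|P\|_1\le1$. Hence, for $t>0$,
\begin{equation}\label{fd}
\Bigl|\frac1t\sum_{i,j}\bigl(P_{ij}-P_{ij}e^{-tC_{ij}}\bigr)-\langle P,C\rangle\Bigr|\le td^2 .
\end{equation}
Take $t=\varepsilon/(8d^2)$. Evaluate the two sums by Proposition~\ref{oracle}(b), with parameters $\lambda$ and $\lambda+t$ and with $\eta=\varepsilon t/(16n^2)$. This gives $\langle2P,C\rangle$ within $\varepsilon/2$, and hence $\langle P_\lambda,C\rangle$ within $\varepsilon$.

The total work is $nL^{\Oh(1)}$ operations, plus $\Oh(dL^2)$ flow steps on networks with $nL^{\Oh(1)}$ arcs. By F1 this proves (i).

For (ii), we build the network in Proposition~\ref{oracle}(a) from the unmodified cost, treating each whole grid line as one piece. Assumption A3 permits this, both for the Monge searching and for Proposition~\ref{flat}. Part (b) is computed as before. Each grid line now carries a single narrow partition.

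Let $d=2$. The middle layer $Z_1=Y_1\times X_2$ is a rectangular array. For each point of $X_2$, the list of the narrow partition passes through one row of this array in increasing order, with sources inserted along the way. For each point of $Y_1$, the list passes through one column in increasing order, with sinks inserted. Regard these lists as paths. Their union $\mathcal H$ is a subdivided grid with pendant paths, so it is planar. It has $3n$ vertices, each on at most two lists. If $d=1$, then $\mathcal H$ is a single path.

In a flow step, replace each hub by one copy at each position of its span. Join consecutive copies in both directions by arcs of zero cost, whose capacity is the sum of all original capacities. Attach each arc of the hub to the copy located at the other end of that arc. The new circulation problem is equivalent to the old one.

By narrowness, only $W=L^{\Oh(1)}$ vertices are located at any vertex of $\mathcal H$. Every arc joins equal or adjacent locations. Subdivide every arc into $W^2$ arcs with the same capacity, putting its cost on the first. The resulting graph has $nL^{\Oh(1)}$ arcs, and by Lemma~\ref{sep} it satisfies the hypothesis of F2 with an absolute constant. We compute the circulation by F2, transfer it back to the original graph, and compute the distances by F3. Each flow step thus takes $nL^{\Oh(1)}$ expected operations.
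\end{proof}

\subsection{Algorithm}

The complete method is as follows, with the tolerances chosen in the proofs above.
\begin{enumerate}
\item Mix $\mathbf f$ and $\mathbf g$ with a small multiple of the uniform vector. Set $r=(\mathbf f,-\mathbf g)/2$ and $z=(-2\log n\,\one,0)$.
\item Repeat $\Oh(L)$ times:
\begin{enumerate}
\item Build the network $\tilde s$ for the slack of $z$, and compute $\cM(\hat P)$ (steps 1--2).
\item Set $\tilde r=r+\cM(\exp[-\tilde s])-\cM(\hat P)$.
\item Solve the scaling problem $(\tilde s,\tilde r)$ by $\Oh(dL)$ flow steps (step 3), and add the solution to $z$.
\end{enumerate}
\item Return the scaling vectors of $2P(z)$ and the value obtained from \eqref{fd}.
\end{enumerate}

\section{A hard example}\label{sec:hard}

The factor $n^{o(1)}$ in Theorem~\ref{thm}(i) comes only from the general flow algorithm F1. We now show that, without A3, even one-dimensional problems can encode arbitrary bipartite graphs. The construction uses the familiar shift structure of de Bruijn graphs.

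\begin{proposition}
There is an absolute constant $A$ with the following property. Suppose that the bound $nL^{\Oh(1)}$ of Theorem~\ref{thm}(ii) holds for $d=1$ under A1--A2 alone. Then the existence of a perfect matching in a bipartite graph with $m$ edges can be decided in $m\log^{\Oh(1)}m$ expected operations.
\end{proposition}
\begin{proof}
We may assume that each side has $N$ vertices, none isolated. Give each left vertex $u$, edge $e$ and right vertex $v$ a distinct word $B_u,B_e,B_v$ of length $\ell=\Oh(\log m)$. The first digit is $2$, $3$ or $4$, respectively, and the other digits are binary. Let $Z$ consist of all subwords of $2\ell$ consecutive digits in the strings $B_uB_uB_eB_vB_v$, where $e=uv$ ranges over the edges. Read these words as base-five fractions in $[0,1)$, and take $X_1=Y_1=Z$. Then $n=\Oh(m\log m)$ and $h\ge5^{-2\ell}$. Define
$$c(x,y)=(y-x)^2\prod_{k,k'=0}^4\Bigl(\frac{y-5x+k-k'5^{-2\ell}}6\Bigr)^2 .$$
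This polynomial has bounded degree and coefficients, and takes values in $[0,1]$ on the unit square. So A2 holds with an absolute constant. On $Z\times Z$ it vanishes exactly when $y=x$, or when $y$ is a shift of $x$, obtained by deleting the first digit and appending a digit. Its nonzero values there are at least $m^{-\Oh(1)}$.

The words of $Z$ that begin with a nonbinary digit have the forms $B_uB_u$, $B_uB_e$, $B_eB_v$ and $B_vB_v$, with $e=uv$. A sequence of shifts within $Z$ that starts at such a word meets another one exactly every $\ell$ steps. The second half of each becomes the first half of the next. Hence $B_vB_v$ can be reached from $B_uB_u$ if and only if $uv$ is an edge.

Give every word supply $N$ and demand $N$. Add one unit of supply at each $B_uB_u$ and one unit of demand at each $B_vB_v$. A perfect matching gives a plan of zero cost: move one unit along each step of a simple shift path for each matched edge, and leave the remaining mass in place. Conversely, an integral plan of zero cost decomposes into cycles and shift paths that pair the words $B_uB_u$ with the words $B_vB_v$. This pairing is a perfect matching.

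After normalizing the masses, integrality shows that $T_C=0$ if there is a perfect matching, and $T_C\ge m^{-\Oh(1)}$ otherwise. By \eqref{bias}, the two cases can be distinguished with $L=\Oh(\log m)$.
\end{proof}

No near-linear algorithm for bipartite perfect matching is known to us.

\section{Conclusion}\label{sec:con}

We have reduced Sinkhorn divergence for separable, asymptotically smooth costs to polylogarithmically many sparse flow problems. This replaces the factor $\varepsilon^{-2}$ in the bound of \cite{Motamed} by a power of $\log(1/\varepsilon)$, with a similar dependence on $\lambda$ and with an error bound for the plan itself. The complexity is near-linear in $n$ for all $L^p$ costs on two-dimensional grids, and almost linear for the whole class in every dimension.

The powers of $L$ are large, and in Theorem~\ref{thm}(ii) they grow as $p$ decreases to $1$ from above. We have not implemented the method or analyzed it in finite precision. Our argument does not give a near-linear bound for $L^p$ costs when $d\ge3$.

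\section*{Appendix}

We prove here the four lemmas used in Section~\ref{sec:alg}.

\begin{lemma}\label{basic}
In \eqref{Phi}, let $\|G\|_\infty\le e^{\Oh(L)}$. Let $r$ have mass at most $1$ and entries at least $e^{-\Oh(L)}$ in absolute value. Then a minimizer $z^*$ exists, and $|\Phi(z^*)|\le e^{\Oh(L)}$. Every normalized $z$ with $\Phi(z)\le e^{\Oh(L)}$ satisfies $\|z\|_\infty+\|P(z)\|_1\le e^{\Oh(L)}$. If $E=\Phi(z)-\Phi(z^*)\le1$, then $\|P(z)-P(z^*)\|_1\le3\sqrt E$.
\end{lemma}
\begin{proof}
The rank-one matrix $\pi$ with $\cM(\pi)=r$ has entries in $[e^{-\Oh(L)},1]$. With $t_{ij}=z_{ij}-G_{ij}$, the inequality $e^t\ge\max(0,2t)$ gives
$$\Phi(z)+\langle\pi,G\rangle=\sum_{i,j}(e^{t_{ij}}-\pi_{ij}t_{ij})\ge\sum_{i,j}\pi_{ij}|t_{ij}| .$$
This bounds $\Phi$ from below, and it bounds normalized vectors in sublevel sets. So the minimum is attained. It is at most $n^2+\|G\|_\infty$, as we see by taking $a=-\|G\|_\infty\one$ and $b=0$. Also $\|P(z)\|_1=\Phi(z)+\langle r,z\rangle$.

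Write $P=P(z)$ and $P^*=P(z^*)$. Since $r=\cM(P^*)$ and $\log t\ge2(1-t^{-1/2})$,
$$E=\sum_{i,j}\Bigl(P_{ij}-P^*_{ij}+P^*_{ij}\log\frac{P^*_{ij}}{P_{ij}}\Bigr)\ge\sum_{i,j}\Bigl(\sqrt{P_{ij}}-\sqrt{P^*_{ij}}\Bigr)^2 .$$
The Cauchy--Schwarz inequality now gives $\|P-P^*\|_1\le\sqrt E\,(2+\sqrt E)$.
\end{proof}

\begin{lemma}\label{perturb}
For $0<t<1$, let $P'$ be the regularized plan for the marginals $(1-t)\mathbf f+t\one/n$ and $(1-t)\mathbf g+t\one/n$. Then $\|P'-P_\lambda\|_1\le e^{\Oh(L)}t^{1/4}$.
\end{lemma}
\begin{proof}
The matrix $P_1=(1-t)P_\lambda+t\one\one^\top/n^2$ has the marginals of $P'$, and $\|P_1-P_\lambda\|_1\le2t$. By \cite[Lemma 7]{AWR}, a nonnegative matrix can be moved into $U(\mathbf f,\mathbf g)$ by a change of at most twice its total marginal error in $1$-norm. So some $P_2\in U(\mathbf f,\mathbf g)$ has $\|P_2-P'\|_1\le8t$. Since $\log P'_{ij}+\lambda C_{ij}$ has the form $a_i-b_j$, and $\mathcal J(P_\lambda)\le\mathcal J(P_2)$,
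$$\mathrm{KL}(P_1\,\|\,P')=\mathcal J(P_1)-\mathcal J(P')\le\bigl(\mathcal J(P_1)-\mathcal J(P_\lambda)\bigr)+\bigl(\mathcal J(P_2)-\mathcal J(P')\bigr)\le e^{\Oh(L)}\sqrt t .$$
The last step uses that $x\log x$ is H\"older continuous with exponent $1/2$ on $[0,1]$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{poly}
Assume A1--A2, and let $e^{-\Oh(L)}\le\eta\le1$. In $n_kL^{\Oh(1)}$ operations we can partition $X_k\times Y_k$ into blocks of consecutive nodes, of total size $n_kL^{\Oh(1)}$, and find for each block a polynomial $q$ of degree $L^{\Oh(1)}$ with two properties. First, $c_k\le q\le c_k+\eta$ at the nodes of the block. Second, $q$ is $(L^{\Oh(1)},1)$-regular on the bounding rectangle of the block, possibly after reversing the $y$-axis.
\end{lemma}
\begin{proof}
We start from the standard hierarchical partition \cite{Hackbusch}. Subdivide $[0,1]^2$ dyadically, splitting a square while its two intervals are equal or adjacent and its side is at least $h/2$. Keep only squares that contain pairs of nodes, assigning boundary nodes to one side. There are $\Oh(L)$ levels, and an interval occurs in $\Oh(1)$ squares per level. So the size is $\Oh(n_kL)$. A final square with equal or adjacent intervals contains just one pair, and we use a constant there.

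Every other square has side $t\ge h/4$, and $|x-y|\ge t$ on it. Split it into $\lceil A\rceil^2$ equal squares. On each of them, A2 shows that tensor Chebyshev interpolation of $\kappa_k$ with $\nu$ points per axis has error $\Oh(4^{-\nu}t^{-A}\log\nu)$. We have $\kappa_k\in[1/e,1]$, and the Taylor series of $-\log$ about $1$ converges geometrically on $[1/3,4/3]$. Composing the two approximations, each of degree $\Oh(L)$, gives a polynomial of degree $\Delta=\Oh(L^2)$ within $\eta/2$ of $c_k$. Adding $\eta/2$ gives $q$.

Consider one of these blocks, of size $m$, and put $w=\partial_x\partial_yq$. Bisect its two index ranges recursively until $w\ge0$ or $w\le0$ on the bounding rectangle. This certainly holds for a single entry. Each sign test involves two variables and takes $\Delta^{\Oh(1)}$ arithmetic operations \cite{BPR}.

Suppose that $w\not\equiv0$. The rectangles at depth $l$ lie in distinct cells of a grid formed by $\Oh(2^l)$ horizontal and vertical lines. We may choose these lines so that $w$ vanishes identically on none of them. If a rectangle is split, its cell meets the set $\{w=0\}$. The cell then has a zero of $w$ on its boundary, or it contains a whole connected component of this set. Each line carries at most $\Delta$ zeros. By the Milnor--Thom bound there are $\Oh(\Delta^2)$ components \cite{BPR}. Hence $\Oh(\Delta^22^l)$ blocks are split at depth $l$, each of size $\Oh(m/2^l)$. The total size is $\Oh(\Delta^2m\log m)$.

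On a final rectangle we have $\mu\ge0$ for $q$, after reversing the $y$-axis if necessary. For $I=[x,x']$, the function $t\mapsto\mu([x,t],J)$ is a polynomial of degree at most $\Delta$, with values in $[0,\mu(I,J)]$ on $I$. By Markov's inequality for polynomials, its derivative is at most $2\Delta^2\mu(I,J)/|I|$. The same holds in the other variable, so $q$ is $(2\Delta^2,1)$-regular.
\end{proof}

\begin{lemma}\label{sep}
Let a loopless multigraph be given with a map from its vertices to those of a planar graph $\mathcal H$. Suppose that adjacent vertices have equal or adjacent images, and that every vertex of $\mathcal H$ has at most $W$ preimages, where $W\ge2$. After every edge is subdivided into $W^2$ edges, the graph satisfies the hypothesis of F2, with constants independent of $W$.
\end{lemma}
\begin{proof}
Let $F$ be a subgraph with $k$ edges. Call an original edge complete if all its $W^2$ parts lie in $F$. Let $Z$ be the set of ends of complete edges, so that $\#Z\le2k/W^2$. The images of these vertices and edges form a planar graph $\mathcal H_F$.

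Weight each $v\in Z$ by the number of edges of $F$ that lie on original edges incident to $v$. Transfer these weights to $\mathcal H_F$. Their total is at most $2k$. By a constant number of applications of the weighted planar separator theorem \cite{LT}, we find $\Oh(\sqrt k/W)$ vertices of $\mathcal H_F$ whose removal leaves components of weight at most $k/2$. Delete their $\Oh(\sqrt k)$ preimages in $Z$ from $F$.

Consider a remaining component of $F$ that meets $Z$. Its original vertices are connected by complete edges, so they map into one remaining component of $\mathcal H_F$. It therefore has at most $k/2$ edges. Every other component is a path or a subdivided star. At most one of these has more than $k/2$ edges, and we delete its centroid. All components now have at most $k/2$ edges, and they can be grouped into two parts with at most $2k/3$ edges each. The construction takes $k\log^{\Oh(1)}k$ time.
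\end{proof}

\end{document}
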